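# The Approximability of Succinct Convex Pareto Sets with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of a smallest ε-convex Pareto set of $n$ explicitly given points when the number $d$ of objectives is part of the input. Known techniques give ratio $O(d\log n)$ in the discrete version, where only input points may be selected. They give $O(d^2\log n)$ in the continuous version, where convex combinations may be selected. The known lower bound is $\Omega(\log n)$.

We show that both exponents of $d$ are optimal. For all fixed $\epsilon,\gamma>0$, the ratios $d^{1-\gamma}$ and $d^{2-\gamma}$, respectively, cannot be achieved in polynomial time, even up to polylogarithmic factors, unless NP has randomized quasi-polynomial algorithms. The quadratic bound also holds for the nested polytope problem with both polytopes given by their vertices.

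We also show that allowing any fixed error $\epsilon'>\epsilon$ saves a factor $d$: a randomized algorithm then achieves the ratios $O(\log nd)$ and $O(d\log nd)$. For $1+\epsilon'<(1+\epsilon)^2$, the first is optimal up to a constant factor if NP $\not\subseteq$ BPP. The exponent in the second is optimal if the Small Set Expansion Hypothesis holds as well.

## 1 Introduction

The Pareto set of a multiobjective problem is usually too large to inspect, so one looks for a few solutions that represent it approximately [PY]. For settings where solutions can be mixed, or where preferences are linear, Diakonikolas and Yannakakis [DY] introduced the *ε-convex Pareto set* (ε-CP). This is a set whose convex combinations come within a factor $1+\epsilon$ of every solution in all objectives. They posed the problem of finding a smallest ε-CP in two versions. In the discrete problem $\mathcal Q_D$ the selected points must be solution points. In the continuous problem $\mathcal Q_C$ they may be convex combinations of solution points.

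For explicitly given points, [DY] solves both problems exactly when $d=2$. It gives a constant ratio when $d=3$, and ratio $O_d(\log \mathrm{OPT})$ for any fixed $d$. For unbounded $d$ it gives a lower bound of $\Omega(\log n)$. Large $d$ arises whenever there is one objective per scenario, per user or per group of users. How does the best ratio depend on $d$?

The known method loses a factor $d$ twice. It first restricts attention to input points, which costs a factor $d$ by Carathéodory's theorem. It then solves a hitting set problem of VC-dimension about $d$, which costs another factor $d$.

This method comes from the *nested polytope problem*, which asks for a polytope with the fewest vertices between two given polytopes. It was developed there by Mitchell and Suri [MS], Clarkson [Cl], and Brönnimann and Goodrich [BG]; see [DHM] for the history. To our knowledge, its quadratic dependence on $d$ has been neither improved in time polynomial in $d$ nor shown to be necessary.

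The same issue appears in two related lines of work. With maximization objectives, $\mathcal Q_D$ is the regret-minimizing set problem of databases [NSLLX], for which bicriteria algorithms are known in fixed dimension [AKSS]. For additive Euclidean error, Blum, Har-Peled and Raichel [BHR] obtain a size independent of $d$, at the price of increasing the error from $\epsilon$ to $O(\epsilon^{1/3})$.

We determine the exponent of $d$ for both problems, under the assumptions stated below. We treat both *exact error*, where the output must be an ε-CP, and *relaxed error*, where it may be an ε′-CP for a fixed $\epsilon'>\epsilon$. In each case the size is compared with that of the smallest ε-CP. In the table, $\gamma>0$ is any constant.

| | Exact error | Relaxed error |
|---|---|---|
| $\mathcal Q_D$ | $O(d\log n)$, but not $d^{1-\gamma}$ | $O(\log nd)$, but not $o(\log nd)$ |
| $\mathcal Q_C$ | $O(d^2\log n)$, but not $d^{2-\gamma}$ | $O(d\log nd)$, but not $d^{1-\gamma}$ |

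Thus mixing and exactness each cost a factor $d$, and the two costs multiply. The upper bounds in the first column follow from [Cl, BG]; the other six bounds are proved here.

Section 2 contains definitions and the results that we quote. Section 3 gives the upper bounds, which hold for any combination of minimization and maximization objectives.

Section 4 proves our main result, the lower bounds for exact error. They hold for every fixed $\epsilon>0$ and assume that NP has no randomized algorithms of running time $N^{O(\log N)}$. The main difficulty is to multiply two hardness gaps of about $m$ while using about $m$ objectives rather than $m^2$. We do this with sets of integers that contain no three-term arithmetic progression.

Section 5 proves the lower bounds for relaxed error, in the range $1+\epsilon'<(1+\epsilon)^2$. The one for $\mathcal Q_D$ is an NP-hardness result. The one for $\mathcal Q_C$ rests on the hardness of Balanced Biclique, which is known under the Small Set Expansion Hypothesis. All our lower bounds use minimization objectives only.

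## 2 Preliminaries

The input is a set $A$ of $n$ points in $\mathbf R^d$ with positive rational coordinates, and a rational $\epsilon>0$. We write $\lambda=1+\epsilon$. A point $u$ *λ-covers* $a$ if $u_c\le\lambda a_c$ for every minimization objective $c$, and $u_c\ge a_c/\lambda$ for every maximization objective $c$. A set $S$ is an *ε-CP* if every $a\in A$ is λ-covered by a point of $\mathrm{conv}(S)$.

Let $\mathrm{OPT}_D$ be the minimum size of an ε-CP contained in $A$, and $\mathrm{OPT}_C$ the minimum size of one contained in $\mathrm{conv}(A)$. By Carathéodory's theorem,

$$\mathrm{OPT}_C\le \mathrm{OPT}_D\le (d+1)\,\mathrm{OPT}_C. \tag{1}$$

*Notation:* Whenever a point $s$ lies in the convex hull of a given finite family, we fix one representation $s=\sum_g s(g)\,g$. The *support* of $s$ consists of the $g$ with $s(g)>0$. In a convex combination $\sum_s x_s s$, the *weight* of $g$ is $\sum_s x_s s(g)$. For a graph $H$, $\chi(H)$ is the chromatic number and $\alpha(H)$ is the size of a largest independent set.

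A *label cover* instance consists of a bipartite graph $(W,E)$ with sides $W_1,W_2$, an alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma^2$ for each edge. Its *value* is the largest fraction of these relations that one labeling $W\to\Sigma$ satisfies. We use four known results.

**(F1)** [ALMSS, Ra; see Fe] For every $k\ge1$, a 3CNF formula of size $N$ can be mapped in time $N^{O(k)}$ to a label cover instance on a regular graph with $|\Sigma|=2^{O(k)}$. The value is 1 if the formula is satisfiable, and at most $2^{-k}$ otherwise.

(The usual graph is regular on each side separately. To make it regular, replace each vertex by as many clones as there are vertices on the other side, and join clones of adjacent vertices. This preserves the value.)

**(F2)** [FK, Zu] For every fixed $\eta>0$, a 3CNF formula of size $N$ can be mapped in polynomial time to a graph $H$ on $m$ vertices. If the formula is satisfiable then $\chi(H)\le m^\eta$, and otherwise $\alpha(H)\le m^\eta$. By taking a lexicographic power of $H$ we may assume $m\ge N$.

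**(F3)** [GUV] For every fixed $\eta>0$ and all $2\le L\le Q$, one can construct in time polynomial in $Q$ a bipartite graph with the following properties. It has $Q$ left vertices, left degree $t$ with $2\le t\le(\log Q)^{O(1)}$, and at most $t^2L^{1+\eta}$ right vertices. Any $L$ left vertices have at least $tL/2$ neighbors.

**(F4)** [Be] For every $m$, one can construct in time polynomial in $m$ an integer $D=m^{1+o(1)}$ and elements $b_0,\dots,b_{m-1}\in\mathbf Z_D$ such that $b_j+b_l=2b_{l'}$ holds only if $j=l=l'$.

## 3 Upper Bounds

### 3.1 Exact Error

We include the following known argument to show that its running time is polynomial in $d$.

**PROPOSITION 3.1** (after [Cl, BG]). *With exact error, $\mathcal Q_D$ can be approximated within $O(d\log n)$, and $\mathcal Q_C$ within $O(d^2\log n)$, in expected polynomial time.*

*Proof.* Negate the maximization coordinates, so that "$u$ λ-covers $a$" reads $u\le a'$ for a suitable vector $a'$. A *cap* is a set $\{g\in A: w\cdot g\le w\cdot a'\}$ with $a\in A$ and $w\ge0$. By the separation theorem, $S\subseteq A$ is an ε-CP iff it meets every cap. A missed cap can be found by linear programming. There are $n^{O(d)}$ caps.

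Guess $k$ with $\mathrm{OPT}_D\le k\le2\,\mathrm{OPT}_D$, and give every point weight 1. Sample $O(dk\log n)$ points according to the weights. With probability at least $1/2$, the sample meets all caps of relative weight at least $1/(2k)$. If the sample is an ε-CP, stop. Otherwise find a missed cap, double the weights in it if its relative weight is below $1/(2k)$, and repeat.

After $T$ doublings, some point of an optimal solution has weight at least $2^{T/k}$, while the total weight is at most $ne^{T/(2k)}$. Hence $T=O(k\log n)$. The bound for $\mathcal Q_C$ follows from (1). ∎

### 3.2 Relaxed Error

**THEOREM 3.1.** *Let $0<\delta\le1$ and $1+\epsilon'=(1+\epsilon)(1+\delta)$. In expected polynomial time we can compute an ε′-CP $S\subseteq A$ with*
$$|S|=O(\delta^{-2}\log nd)\cdot\mathrm{OPT}_D=O(\delta^{-2}d\log nd)\cdot\mathrm{OPT}_C .$$

We apply randomized rounding [RT] to a facility location program, of the kind used for separable matrix factorization in [BRRT]. The basic program is not enough here, because a point of tiny weight can account for most of an objective value. We therefore also bound the contribution of each point to each objective.

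*Proof.* For $a,g\in A$, put $\rho_{acg}=g_c/(\lambda a_c)$ if objective $c$ is minimized, and $\rho_{acg}=\lambda g_c/a_c$ if it is maximized. Minimize $\sum_g y_g$ subject to the following constraints for all $a,g\in A$:

- $0\le x_{ag}\le y_g$ and $\sum_g x_{ag}=1$;
- $\sum_g \rho_{acg}x_{ag}\le1$ and $\rho_{acg}x_{ag}\le y_g$, for each minimization objective $c$;
- $\sum_g\min\{\rho_{acg}x_{ag},\,y_g\}\ge1$, for each maximization objective $c$.

With one auxiliary variable for each minimum, this is a linear program.

Its value is at most $\mathrm{OPT}_D$. To see this, let $y$ be the indicator vector of an optimal ε-CP, and let $x_{a\cdot}$ be a combination of its points that λ-covers $a$. If a sum of nonnegative terms is at most 1, then so is each term. If such a sum is at least 1, it stays so when the terms are truncated at 1. Thus all constraints hold.

Now take an optimal solution of the program and discard the points with $y_g=0$. Let $K=\lceil27\delta^{-2}\ln(8n(d+2))\rceil$. Put each $g$ in $S$ independently with probability $p_g=\min\{1,Ky_g\}$, and let $\xi_g$ indicate this event.

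Consider any sum $Z=\sum_g z_g\xi_g/p_g$ with $0\le z_g\le y_g$. Its mean is $\sum_g z_g$. The terms with $p_g<1$ lie in $[0,1/K]$. The other terms are constants and can be split into constants in this range. By the Chernoff bounds, each of the following has probability at most $e^{-\delta^2K/27}$:

- $Z>1+\delta/3$, if the mean is at most 1;
- $Z<1-\delta/3$, if the mean is at least 1.

For each $a$, apply both bounds with $z_g=x_{ag}$. Apply the first with $z_g=\rho_{acg}x_{ag}$ for each minimization objective. Apply the second with $z_g=\min\{\rho_{acg}x_{ag},y_g\}$ for each maximization objective. With probability at least $7/8$, none of these $n(d+2)$ events occurs.

In that case, normalize the numbers $x_{ag}\xi_g/p_g$ to have sum 1. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, the resulting combination of points of $S$ covers $a$ within the factor $\lambda(1+\delta)$.

By Markov's inequality, $|S|\le2K\sum_g y_g$ with probability at least $1/2$. Both properties can be checked in polynomial time, and we repeat until they hold. The second bound follows from (1). ∎

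## 4 Exact Error - Lower Bounds

**THEOREM 4.1.** *Fix a rational $\epsilon>0$ and a constant $\gamma>0$.*

*a. A 3CNF formula of sufficiently large size $N$ can be mapped deterministically, in time $N^{O(\log N)}$, to an instance with $n$ points and $d$ minimization objectives and to an integer $k\ge d$, where $\log n=O(\log^2d)$. If the formula is satisfiable then $\mathrm{OPT}_C\le k$, and otherwise $\mathrm{OPT}_C>d^{2-\gamma}k$.*

*b. The same holds with $\mathrm{OPT}_D$ and the factor $d^{1-\gamma}$.*

On these instances every fixed power of $\log n$ is $d^{o(1)}$. So the exponents in Proposition 3.1 cannot be lowered, even at the expense of polylogarithmic factors, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.

Section 4.1 separates the points that may be used from the points that must be covered. Section 4.2 produces a selection problem over $m$ symbols with a gap of nearly $m$. Section 4.3 multiplies this gap by the gap of graph coloring.

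### 4.1 A Covering Problem

A *covering instance* consists of two finite families of nonnegative rational vectors in $\mathbf R^q$: the *generators* $G$ and the *targets* $\Pi$, with $|\Pi|\ge2$. A *solution* is a finite set $S\subseteq\mathrm{conv}(G)$ together with a set of *skipped* targets. For every target $p$ that is not skipped, some $u\in\mathrm{conv}(S)$ must satisfy $u\le p$. The *cost* of the solution is $|S|$ plus the number of skipped targets.

**LEMMA 4.1.** *From a covering instance we can construct in polynomial time a set $A$ of at most $|G|+|\Pi|+1$ points, with $q+2\lceil\log_2|\Pi|\rceil$ minimization objectives, such that:*

*(i) If a solution $S$ skips no target, then $\mathrm{OPT}_C\le|S|+1$. If moreover $S\subseteq G$, then $\mathrm{OPT}_D\le|S|+1$.*

*(ii) There is a solution of cost at most $\mathrm{OPT}_C$.*

*Proof.* Let $\ell=\lceil\log_2|\Pi|\rceil$. Add $2\ell$ *tag* coordinates, and give each target $p$ its own $\ell$-element set $K_p$ of tags. The set $A$ consists of the following points.

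| Point | First $q$ coordinates | Tag coordinates |
|---|---|---|
| $\hat g$, for $g\in G$ | $g+\mathbf 1$ | $\lambda$ |
| $\hat p$, for $p\in\Pi$ | $(p+\mathbf 1)/\lambda$ | $1$ on $K_p$, and $2\ell\lambda$ elsewhere |
| $o$ | $\mathbf 1$ | $\lambda^2$ |

(i) The point $o$ λ-covers itself and every $\hat g$. Extend the map $g\mapsto\hat g$ to convex combinations. If $u\le p$, then $\hat u$ λ-covers $\hat p$. So the image of $S$, together with $o$, is an ε-CP.

(ii) Let $S'\subseteq \mathrm{conv}(A)$ be an ε-CP. Say that $s\in S'$ *owns* the target $p$ if $s(\hat p)>\sum_{p'\ne p}s(\hat p')$. A point owns at most one target. Skip the owned targets. Let $S\subseteq\mathrm{conv}(G)$ correspond to those points of $S'$ whose support consists of points $\hat g$ only. These points own nothing, so the cost is at most $|S'|$.

Let $p$ be a target without an owner, and let $f$ be the sum of the coordinates in $K_p$ minus $\ell\lambda$. Then
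$$f(\hat g)=0,\qquad f(o)>0,\qquad f(\hat p)=-\ell\epsilon,\qquad f(\hat p')\ge\ell\lambda\quad(p'\neq p).$$
No $s\in S'$ owns $p$, and $\epsilon<\lambda$. Hence $f(s)\ge0$ for all $s\in S'$, with equality only if the support of $s$ consists of points $\hat g$.

A combination that λ-covers $\hat p$ has $f\le0$, so it uses only such points. Its first $q$ coordinates give a point $u\in\mathrm{conv}(S)$ with $u\le p$. ∎

### 4.2 A Selection Problem

A *selection instance* over the symbols $\mathbf Z_m$ is a bipartite graph $(W,E)$ in which each edge has a nonempty list of *options*. An option is a pair $(X_1,X_2)$ of nonempty subsets of $\mathbf Z_m$. An assignment of sets $T_w\subseteq\mathbf Z_m$ *satisfies* the edge $(w_1,w_2)$ if $X_1\subseteq T_{w_1}$ and $X_2\subseteq T_{w_2}$ for one of its options. Let $\tau$ be the minimum of $\sum_w|T_w|$ over the assignments that satisfy all edges.

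This is a case of Minimum Monotone Satisfying Assignment, whose connection with label cover is known [ABMP, DS]. We need a gap that is almost as large as the number of symbols. We get it by encoding the labels with an expander, in the spirit of Umans' use of dispersers [Um].

**LEMMA 4.2.** *Fix $0<\eta<1$. Given a 3CNF formula of sufficiently large size $N$ and an integer $m$ with $N\le m\le N^{O(1)}$, we can construct in time $N^{O(\log N)}$ a selection instance over $\mathbf Z_m$ and a number $t=(\log m)^{O(1)}$ with the following property. If the formula is satisfiable then $\tau\le t|W|$, and otherwise $\tau\ge m^{1-\eta}|W|/4$.*

*Proof.* Apply (F1) with the least $k$ such that $2^k>2m^2$. Then $|\Sigma|=m^{O(1)}$, and by adding unused labels we may assume $|\Sigma|\ge m$.

Apply (F3) with left side $\Sigma$ and $L=\lceil m^{1-\eta}\rceil$. There are at most $m^{1-\eta^2+o(1)}\le m$ right vertices, and we regard them as symbols. Let $\Gamma(x)$ be the set of neighbors of the label $x$. Any $L$ labels have at least $L$ neighbors. So a set of fewer than $L$ symbols contains $\Gamma(x)$ for fewer than $L$ labels $x$.

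The options of an edge $e$ are the pairs $(\Gamma(x),\Gamma(y))$ with $(x,y)\in R_e$. A labeling of value 1 gives $\tau\le t|W|$.

Conversely, suppose that an assignment with $\sum_w|T_w|<L|W|/4$ satisfies all edges. Fewer than $|W|/4$ vertices have $|T_w|\ge L$. By regularity, at least half of the edges avoid these vertices. Label each $w$ with a uniformly random $x$ such that $\Gamma(x)\subseteq T_w$, if there is one, and arbitrarily otherwise. Each of the edges just mentioned has its relation satisfied with probability at least $1/L^2$. The value is thus at least $1/(2m^2)>2^{-k}$, so the formula is satisfiable. ∎

### 4.3 The Product Construction

**LEMMA 4.3.** *Let a selection instance over $\mathbf Z_m$ and a graph $H$ on $\mathbf Z_m$ be given. Let $D$ be as in (F4), and let $M\ge\max\{m^2D,\,m|E|\}$ be a prime. In time polynomial in $M$ and the size of the input, we can construct a covering instance of dimension $3D+O(m\log M)$ such that:*

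*(i) Some solution skips no target and has at most $2\tau\chi(H)DM$ points. If $H$ is complete, these points are generators.*

*(ii) Every solution has cost at least $\tau mDM/(2\alpha(H))$.*

The idea is to split each symbol into $m$ pieces, one for each vertex of $H$. Different pieces are needed in different copies of the selection instance. Pieces can usefully be mixed into one point only if they are independent in $H$. Coloring plays a similar role in the hardness of biclique cover [CHHK].

Giving a coordinate to each pair of a symbol and a piece would take $m^2$ coordinates, and the gap would then be only linear in the dimension. Instead we map the pieces to $O(D)$ coordinates and use (F4) to exclude the harmful collisions. Progression-free sets are used in a similar way in the Ruzsa–Szemerédi construction [RSz].

*Proof.* We may assume that there are no isolated vertices, so $|W|\le2|E|$. Sums of symbols are taken modulo $m$, and we also regard the symbols $0,\dots,m-1$ as elements of $\mathbf Z_M$.

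**Copies.** A *copy* is a triple $C=(r,\pi,\omega)$, where $r\in\mathbf Z_D$, $\pi\in\mathbf Z_m$, and $\omega$ is one of the $M^2$ affine maps $\mathbf Z_M\to\mathbf Z_M$. The *address* of the symbol $\sigma$ in $C$ is
$$\mathrm{ad}_C(\sigma)=\big(r-2b_{\sigma+\pi},\ \omega(\sigma)\big)\in\mathbf Z_D\times\mathbf Z_M .$$

**Generators.** There are $2D$ *resources*, the elements of $\{1,2\}\times\mathbf Z_D$. The generators are of two kinds.

- A *supplier* is a tuple $(w,\sigma,(h,i),j)$, consisting of a vertex $w\in W$, a symbol $\sigma$, an address $(h,i)\in\mathbf Z_D\times\mathbf Z_M$ and a *piece* $j\in\mathbf Z_m$. If $w\in W_z$, it supplies the resource $(z,\,h+b_j)$.
- A *consumer* is a tuple $(e,r,\pi,X_1,X_2)$, where $r\in\mathbf Z_D$, $\pi\in\mathbf Z_m$, and $(X_1,X_2)$ is an option of the edge $e$. It demands the resources $(z,\,r-b_{\sigma+\pi})$ for $z\in\{1,2\}$ and $\sigma\in X_z$.

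**Targets.** There is a target $(e,C)$ for each edge $e$ and each copy $C=(r,\pi,\omega)$. It *admits* the consumers that begin with $(e,r,\pi)$. It admits the supplier $(w,\sigma,(h,i),j)$ if
$$w\in e,\qquad (h,i)=\mathrm{ad}_C(\sigma),\qquad j\text{ is not adjacent to }\sigma+\pi\text{ in }H. \tag{2}$$

The *key supplier* of $(w,\sigma)$ in $C$ is $(w,\sigma,\mathrm{ad}_C(\sigma),\sigma+\pi)$. The construction rests on the following property.

(∗) *Let $e=(w_1,w_2)$. Among the suppliers admitted by $(e,C)$, the resource $(z,\,r-b_{\sigma+\pi})$ is supplied by the key supplier of $(w_z,\sigma)$ and by no other.*

Indeed, an admitted supplier on side $z$ has vertex $w_z$. If its symbol is $\sigma'$ and its piece is $j$, it supplies $(z,\,r-2b_{\sigma'+\pi}+b_j)$. This is the given resource iff $b_j+b_{\sigma+\pi}=2b_{\sigma'+\pi}$. By (F4), this holds iff $\sigma'=\sigma$ and $j=\sigma+\pi$.

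**Coordinates.** Let $\theta=1/(4m^2)$. We choose coordinates so that a convex combination of generators is at most the target $(e,C)$ exactly when the following hold:

(A) For every resource, the total weight of its suppliers is at least the total weight of the consumers that demand it.

(B) The consumers have total weight at least $\theta$.

(C) Every generator of positive weight is admitted by $(e,C)$.

For (A) we use one coordinate per resource. It equals 0 on the suppliers of the resource, 2 on the consumers that demand it, and 1 on all other generators and on all targets.

For (B) we use a single coordinate. It equals 1 on suppliers, 0 on consumers, and $1-\theta$ on targets.

For (C) we use *filters*. A filter is a coordinate that equals 1 on some set of generators and 0 on the other generators. A target bans this set by having value 0 in the coordinate, and otherwise has value 1 there.

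Suppose that the generators of some class carry an $\ell$-bit attribute. Take one filter for each bit position and bit value, containing the generators of the class with that bit value. With these $2\ell$ filters, a target can ban exactly the generators of the class whose attribute differs from a value of its choice. We do this for:

- the attribute $(e,r,\pi)$ of the consumers;
- the vertex of the suppliers on side $z$, for $z=1,2$;
- the address of the suppliers with symbol $\sigma$, for each $\sigma$.

This takes $O(m\log M)$ filters, and enforces everything except the last condition in (2).

For that condition, take one filter for each $r\in\mathbf Z_D$. It contains the suppliers $(w,\sigma,(h,i),j)$ such that $h=r-2b_l$ for some neighbor $l$ of $j$ in $H$. Each target bans the set that belongs to its own $r$. By (F4), the map $l\mapsto2b_l$ is injective. So a supplier with the correct address is banned iff $j$ is adjacent to $\sigma+\pi$.

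The total dimension is $3D+O(m\log M)$.

**Proof of (i).** Fix an optimal assignment $(T_w)$ and an optimal coloring of $H$. For each $w$, each $\sigma\in T_w$, each address $(h,i)$ and each color class $I$, put in $S$ the average of the suppliers $(w,\sigma,(h,i),j)$ over $j\in I$. For each $(e,r,\pi)$, put in $S$ one consumer whose option is satisfied by the assignment. Then
$$|S|\le\tau\chi(H)DM+|E|Dm\le2\tau\chi(H)DM .$$
If $H$ is complete, the color classes are singletons, so all these points are generators.

Consider a target $(e,C)$ with $e=(w_1,w_2)$. Give weight $\theta$ to the chosen consumer $(e,r,\pi,X_1,X_2)$. For each $z$ and each $\sigma\in X_z$, take the average that belongs to $w_z$, $\sigma$, $\mathrm{ad}_C(\sigma)$ and the color class of $\sigma+\pi$. Divide the weight $1-\theta$ equally among these averages, of which there are at most $2m$.

Condition (B) is immediate. Condition (C) holds because color classes are independent. The key supplier of each demanded resource has weight at least $(1-\theta)/(2m^2)\ge\theta$, which gives (A).

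**Proof of (ii).** Take any solution. Call a point $s\in S$ *active* in the copy $C$ if some target $(e,C)$ admits its whole support. For each copy $C$, define an assignment as follows:

- Put $\sigma$ in $T_w(C)$ if the key supplier of $(w,\sigma)$ in $C$ lies in the support of an active point.
- For each skipped target $(e,C)$, put all $m$ symbols in $T_w(C)$ for both ends $w$ of $e$.

This assignment satisfies every edge $e$. This is clear if $(e,C)$ is skipped. Otherwise, take a combination of points of $S$ that is at most this target. By (C), all points that it uses are active. By (B), some admitted consumer $(e,r,\pi,X_1,X_2)$ has positive weight. By (A) and (∗), the key supplier of $(w_z,\sigma)$ has positive weight for every $z$ and every $\sigma\in X_z$. Hence $X_z\subseteq T_{w_z}(C)$ for $z=1,2$. It follows that
$$\sum_w|T_w(C)|\ge\tau\quad\text{for every copy }C. \tag{3}$$

Now choose $C$ uniformly at random. We bound the expected number of pairs $(w,\sigma)$ contributed by one skipped target or one point of $S$. The suppliers in the support of an active point involve at most two vertices $w$. A point with no supplier in its support contributes nothing.

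*A skipped target* contributes $2m$ pairs in a single copy. Its expected contribution is at most $2m/M^2$.

*A point whose support contains suppliers with two different symbols* is active only if $\omega$ takes prescribed values at these two symbols. This has probability $1/M^2$. Its expected contribution is again at most $2m/M^2$.

*A point whose suppliers all have the same symbol $\sigma$* contributes at most two pairs. It is never active unless these suppliers have a common address, so assume that they do. Let $J$ be the set of their pieces. The point contributes only if $\sigma+\pi$ belongs to $J$ and has no neighbor in $J$. The elements of $J$ without a neighbor in $J$ form an independent set, so this has probability at most $\alpha(H)/m$. Given $\pi$, the common address equals $\mathrm{ad}_C(\sigma)$ with probability $1/(DM)$. The expected contribution is therefore at most $2\alpha(H)/(mDM)$.

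Since $M\ge m^2D$, the last bound is the largest of the three. By (3), the cost of the solution multiplied by $2\alpha(H)/(mDM)$ is at least $\tau$. ∎

### 4.4 Proof of Theorem 4.1

We may assume $\gamma<1$. Let $\eta=\gamma/4$. From the formula, construct the graph $H$ of (F2), on $m$ vertices, and the selection instance of Lemma 4.2 over $\mathbf Z_m$. Apply Lemma 4.3 with the smallest admissible prime $M$, and then Lemma 4.1.

The running time and $n$ are $N^{O(\log N)}$. Hence $\log M$ and $\log n$ are $O(\log^2m)$, and
$$m\le d\le 3D+O(m\log^2m)=m^{1+o(1)} .$$

*a.* Let $k=\lfloor3t|W|m^\eta DM\rfloor$, which is at least $d$ for large $N$. If the formula is satisfiable, then
$$\mathrm{OPT}_C\le2\tau\chi(H)DM+1\le k.$$
Otherwise
$$\mathrm{OPT}_C\ \ge\ \frac{\tau mDM}{2\alpha(H)}\ \ge\ \frac{m^{2-2\eta}|W|DM}{8}\ \ge\ \frac{m^{2-3\eta}}{24t}\,k\ >\ d^{2-\gamma}k .$$

*b.* Replace $H$ by the complete graph on $\mathbf Z_m$, and let $k=3t|W|mDM$. If the formula is satisfiable, the solution of Lemma 4.3(i) consists of generators, so $\mathrm{OPT}_D\le k$. Otherwise
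$$\mathrm{OPT}_D\ge\mathrm{OPT}_C\ge \frac{m^{1-\eta}}{24t}\,k>d^{1-\gamma}k. \qquad ∎$$

### 4.5 Nested Polytopes

Given polytopes $P\subseteq Q$ in $\mathbf R^d$ by their vertices, we seek a polytope $X$ with $P\subseteq X\subseteq Q$ that has the fewest vertices. The method of Proposition 3.1 gives ratio $O(d^2\log n)$, where $n$ is the number of input vertices.

**COROLLARY 4.1.** *For any constants $\gamma,c>0$, this problem cannot be approximated within $d^{2-\gamma}\log^cn$ in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.*

*Proof.* Take an instance $A$ from Theorem 4.1a. Let $\phi(x)=x/(1+\sum_ix_i)$, and let $U$ be the set of the $d$ unit vectors. For a finite set $B$ of positive points, the projective map $\phi$ sends $\mathrm{conv}(B)+\mathbf R^d_+$ onto $\mathrm{conv}(\phi(B)\cup U)\setminus\mathrm{conv}(U)$. Put
$$P=\mathrm{conv}(\phi(\lambda A)\cup U),\qquad Q=\mathrm{conv}(\phi(A)\cup U).$$

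An ε-CP $S$ gives the nested polytope $\mathrm{conv}(\phi(S)\cup U)$.

Conversely, every nested polytope has $\mathrm{conv}(U)$ as a face. Its other vertices are images of points of $\mathrm{conv}(A)+\mathbf R_+^d$. Replacing each of these points by a point of $\mathrm{conv}(A)$ below it gives an ε-CP.

So the optimum is $\mathrm{OPT}_C+d$. Since $k\ge d$, the gap shrinks by a factor of at most 2. ∎

## 5 Relaxed Error - Lower Bounds

The Balanced Biclique problem asks for a largest $K_{b,b}$ in a bipartite graph with $m$ vertices on each side. Manurangsi [Ma] showed that it has no randomized polynomial-time $m^{1-\eta}$-approximation for any $\eta>0$, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP.

**THEOREM 5.1.** *Fix rationals $0<\epsilon<\epsilon'$ with $1+\epsilon'<(1+\epsilon)^2$.*

*a. For some $c>0$, it is NP-hard to find an ε′-CP $S\subseteq A$ with $|S|\le c\log(nd)\cdot\mathrm{OPT}_D$.*

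*b. Let $0<\gamma<1$. Suppose that a rational ε′-CP $S\subseteq\mathrm{conv}(A)$ with $|S|\le d^{1-\gamma}\,\mathrm{OPT}_C$ can be found in randomized polynomial time. Then Balanced Biclique has a randomized polynomial-time $m^{1-\gamma/6}$-approximation.*

Both parts use one construction. Write $\lambda'=1+\epsilon'$ and $\kappa=(1-\lambda'/\lambda^2)/3>0$. Let $G$ and $\Pi$ be disjoint finite sets, where each $p\in\Pi$ *admits* some elements of $G$. Let $d=|G|+|\Pi|$ and $\zeta=d^{-7}$, and let $\beta\in[\zeta,1]$ be a rational parameter.

There is one minimization objective for each element of $G\cup\Pi$. The set $A$ consists of the following $d+1$ points.

| Point | Coordinates in $G$ | Coordinates in $\Pi$ |
|---|---|---|
| $\hat g$, for $g\in G$ | $1$ at $g$, and $\zeta$ elsewhere | $\lambda$ |
| $\hat p$, for $p\in\Pi$ | $2\beta$ at the elements admitted by $p$, and $\zeta$ elsewhere | $1$ at $p$, and $1/\zeta$ elsewhere |
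| $o$ | $\zeta$ | $\lambda^2$ |

The point $o$ λ-covers itself and all points $\hat g$. The point $\hat p$ is λ-covered by every combination of points $\hat g$ that uses only elements admitted by $p$, each with weight at most $\beta$.

For the converse direction, define the *core* of $s\in\mathrm{conv}(A)$ to be $\{g\in G: s(\hat g)\ge d^{-3}\}$.

**LEMMA 5.1.** *Let $d$ be sufficiently large, and let $S\subseteq\mathrm{conv}(A)$ be an ε′-CP with $|S|\le d$. For all but at most $|S|/\kappa$ elements $p\in\Pi$, some $s\in S$ has a core that is entirely admitted by $p$ and has size at least $\kappa/(4\lambda'\beta|S|)$.*

*Proof.* At most $|S|/\kappa$ elements $p$ have $s(\hat p)\ge\kappa$ for some $s\in S$. Take any other $p$, and a convex combination with $\sum_sx_ss\le\lambda'\hat p$.

In this combination, $\hat p$ has weight below $\kappa$. By coordinate $p$, the other points $\hat p'$ have total weight at most $\lambda'\zeta\le\kappa$, and $o$ has weight at most $\lambda'/\lambda^2=1-3\kappa$. So the terms $x_ss(\hat g)$, over $s\in S$ and $g\in G$, add up to at least $\kappa$.

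By coordinate $g$, each term is at most $2\lambda'\beta$. The terms below $d^{-3}$ add up to at most $1/d\le\kappa/2$. Hence at least $\kappa/(4\lambda'\beta)$ terms are at least $d^{-3}$. Some $s$ accounts for at least a $1/|S|$ fraction of them. Its core has the required size, and $x_s\ge d^{-3}$.

For every $g$ in this core, the point $\hat g$ has weight at least $d^{-6}>\lambda'\zeta$. By coordinate $g$, it follows that $p$ admits $g$. ∎

### 5.1 Discrete Space - Problem $\mathcal Q_D$

*Proof of Theorem 5.1a.* As in [DY], we reduce from Set Cover. Let $G$ be the sets and $\Pi$ the elements, let each element admit the sets that contain it, and take $\beta=1$. A cover with $k$ sets gives $\mathrm{OPT}_D\le k+1$.

Conversely, let $S\subseteq A$ be an ε′-CP. We claim that it yields a cover with at most $(1+1/\kappa)|S|$ sets. This is trivial if $|S|>d$. Otherwise, each core contains at most one set. By Lemma 5.1, these sets cover all but $|S|/\kappa$ elements, and we add one set for each remaining element.

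It is NP-hard to approximate Set Cover within a sufficiently small constant multiple of the logarithm of the instance size [RSa]. Since $n=d+1$, the claim follows. ∎

### 5.2 Convex Space - Problem $\mathcal Q_C$

*Proof of Theorem 5.1b.* Let the bipartite graph have sides $X$ and $Y$ of size $m$, where we may assume that $m$ is large. Put $\eta=\gamma/6$ and $b=\lceil m^{1-\eta}\rceil$. If the graph has no $K_{b,b}$, a single edge is a good enough answer. So suppose that $X^*\times Y^*$ is such a biclique. It suffices to find one with both sides of size at least $m^\eta$.

Let $k=\lceil2(m/b)\ln m\rceil$, and choose independent random permutations $\pi_1,\dots,\pi_k$ of $Y$. Take $G=\{1,\dots,k\}\times X$, $\Pi=Y$ and $\beta=1/b$. Let $p$ admit $(i,x)$ iff $x$ is adjacent to $\pi_i(p)$.

With probability at least $1-1/m$, every $p$ has $\pi_i(p)\in Y^*$ for some $i$. In that case $o$ and the $k$ averages over the sets $\{i\}\times X^*$ form an ε-CP. Since $k=m^{\eta+o(1)}$ and $d=(k+1)m$, the assumed algorithm returns a set $S$ with
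$$|S|\le d^{1-\gamma}(k+1)\le m^{1-4\eta+o(1)} .$$
We compute representations of its points, and hence their cores, by linear programming.

Let $X(s,i)$ be the set of $x$ such that $(i,x)$ is in the core of $s$. By Lemma 5.1, for each of at least $m/2$ elements $p$ there is a pair $(s,i)$ such that $|X(s,i)|=\Omega(b/(k|S|))$ and every vertex of $X(s,i)$ is adjacent to $\pi_i(p)$.

Some pair $(s,i)$ serves at least $m/(2k|S|)$ of these elements. For this pair, $X(s,i)$ and its common neighbors form a biclique whose sides have size at least $m^{2\eta-o(1)}\ge m^\eta$. We find it by trying all pairs $(s,i)$. ∎
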